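# THE INVERSE PROBLEM FOR PSEUDOSPECTRA AND THE PSEUDOSPECTRAL ABSCISSA, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function $z\mapsto\sigma_{\min}(A-zI)$, whose sublevel sets are the pseudospectra of $A$, is 1-Lipschitz, and its reciprocal is a supremum of moduli of holomorphic functions. We prove a converse. Every function with these two properties, normalized as for a matrix of norm at most one, agrees with $\sigma_{\min}(A-zI)$ for some matrix $A$, up to an additive error $\delta$ and a factor $O(\sqrt{\log(1/\delta)})$. This factor is optimal up to $\sqrt{\log\log(1/\delta)}$. For a rescaled version of the result on a fixed disc, its order is exactly optimal. The proof constructs one set of state-space coordinates in which a bound on a transfer function carries over to the resolvent, with a loss independent of the dimension. Similarly, monotonicity and convexity characterize normalized pseudospectral abscissa curves on $\delta\le\varepsilon\le1$ up to a factor $O(\sqrt{\log\log(1/\delta)})$ in $\varepsilon$, which is optimal up to $\sqrt{\log\log\log(1/\delta)}$.

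**Key words.** pseudospectra, pseudospectral abscissa, stability radius, spectral value sets, inverse problem, Kreiss condition

**AMS subject classifications.** 15A18, 47A10, 65F15, 93B17

**1. Introduction.** The *pseudospectra* of $A\in\mathbb C^{n\times n}$ are the sets

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_{\min}(A-zI)\le\varepsilon\},\qquad\varepsilon>0,$$

where $\sigma_{\min}$ is the smallest singular value. They determine two standard measures of robust stability. The *pseudospectral abscissa* $\alpha_\varepsilon(A)$ is the largest real part attained on $\Lambda_\varepsilon(A)$. The *stability radius* $\beta(A)$ of a stable matrix is the level $\varepsilon$ at which $\alpha_\varepsilon(A)=0$.

If only perturbations of the form $A+B\Delta C$ are allowed, the place of pseudospectra is taken by the *spectral value sets* [11]. For a minimal system $(A,B,C)$, these are the sublevel sets of $1/\|G\|$, where

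$$G(z)=CR(z)B,\qquad R(z)=(zI-A)^{-1},$$

and $\|\cdot\|$ is the 2-norm.

The abscissa can be computed by the criss-cross algorithm [5] or, for large matrices, by the local iteration of Guglielmi and Overton [10]. Kressner and Vandereycken [12] accelerated the latter by restricting $A-zI$ to subspaces. They report that their local method finds the global optimum in nearly all tests. They also explain that their approach does not readily extend to the $H_\infty$ norm, and thus to spectral value sets. Subspace methods of a different kind were later found for that problem [2]. Both observations raise the question of what is special about pseudospectra. Which nested families of sets occur, and which curves $\varepsilon\mapsto\alpha_\varepsilon(A)$? The analogous question for GMRES convergence curves was answered in [9].

Most earlier work gives necessary conditions. The classical ones are collected in [17], local growth estimates are proved in [7], and approximations of $\alpha_\varepsilon(A)$ for small $\varepsilon$ are derived in [1]. The closest converse known to us is due to Pal and Yakubovich [13]. They show that the pseudospectra of Hilbert space operators are limits of those of matrices, and that pseudospectra of nilpotent matrices can have very general shapes. In the second result, the levels $\varepsilon$ are produced by the construction and cannot be prescribed. Other constructions [4, 14, 16] aim at large powers under a given resolvent bound.

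In this paper, shapes and levels are prescribed together. We show that two classical conditions, with a normalization, characterize pseudospectra at all levels $\varepsilon\ge\delta$, up to a factor $O(\sqrt{\log(1/\delta)})$ in the level. The factor cannot be removed, and the exponent $1/2$ is optimal. One of the two conditions holds for all spectral value sets. At this accuracy, therefore, only Lipschitz continuity distinguishes pseudospectra from normalized spectral value sets. For the abscissa, the conditions reduce to monotonicity and convexity, and the factor drops to $O(\sqrt{\log\log(1/\delta)})$.

Section 2 states the two conditions. Section 3 constructs the coordinates on which all our existence results rest. The characterization of pseudospectra is proved in Section 4 and its optimality in Section 5. Section 6 treats the abscissa and the stability radius.

**2. Two necessary conditions.** We describe a nested family of sets as the sublevel sets $S_\varepsilon=\{f\le\varepsilon\}$ of a function $f$.

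DEFINITION 2.1. *A function $f:\mathbb C\to[0,\infty)$ with $|z|-1\le f(z)\le|z|+1$ is called* admissible *if*

1. *$|f(z)-f(w)|\le|z-w|$ for all $z,w$; and*
2. *on $\{f>0\}$, the function $1/f$ is the pointwise supremum of the moduli of a family of functions holomorphic on $\{f>0\}$.*

If $\|A\|\le1$, then $f(z)=\sigma_{\min}(A-zI)$ is admissible. The first condition is the perturbation bound for singular values. The second follows from

$$1/f(z)=\|R(z)\|=\max_{\|u\|=\|v\|=1}|v^*R(z)u|.$$

More generally, $1/\|R(z)\|$, extended by zero on the spectrum, is admissible for every operator of norm at most one on a Banach space. Here the first condition follows from the resolvent identity

$$R(z)R(w)=\frac{R(w)-R(z)}{z-w}.\tag{2.1}$$

Throughout, $D(z,\rho)$ is the closed disc with center $z$ and radius $\rho$. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$.

**3. Construction of state-space coordinates.** A bound on $G$ says little about $R$ in arbitrary coordinates. This section shows that in suitable coordinates it says almost everything.

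ASSUMPTION 1. *The system $(A,B,C)$ is minimal, that is, controllable and observable. The function $f:\mathbb C\to[0,\infty)$ is 1-Lipschitz and vanishes at the eigenvalues of $A$ and outside $D=D(0,r)$. Moreover, $\|G\|\le1/f$ on $\Omega=\{f>0\}$.*

For $\delta>0$, let

$$\Omega_\delta=\{z\in\Omega: f\ge f(z)/2\text{ on }D(z,\delta)\}.$$

This set contains every $z$ with $f(z)\ge2\delta$. We assume that it is nonempty, so that $\delta\le r$, and put

$$L=\big(\pi+2\pi\log(4r/\delta)\big)^{1/2},\qquad\kappa_0=33L.$$

THEOREM 3.1. *Let Assumption 1 hold, let $\Omega_\delta\neq\emptyset$, and let $0<\theta<1$. Then there is an invertible $T$ such that $\tilde A=TAT^{-1}$, $\tilde B=TB$, $\tilde C=CT^{-1}$, and $\tilde R(z)=(zI-\tilde A)^{-1}$ satisfy $\|\tilde C\|\le1$ and*

$$\|\tilde R(z)\tilde B\|\le\frac{1}{\sqrt{1-\theta^2}\,f(z)}\quad(z\in\Omega),\qquad\|\tilde R(z)\|\le\frac{\kappa_0}{\theta f(z)}\quad(z\in\Omega_\delta).\tag{3.1}$$

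The proof represents states by area integrals of the resolvent, as in Dyn'kin's functional calculus [8], and sums a geometric series of quadratic forms, as in Rota's theorem [15]. The idea that a Hilbert space factorization of the product (2.1) should suffice comes from the characterizations of operator algebras by Varopoulos [18] and Blecher [3]. None of these results is needed below.

**3.1. A single step.** Call a matrix $Y$ with $n$ columns *feasible* if $\|YR(w)B\|\le1/f(w)$ for all $w\in\Omega$. By Assumption 1, $C$ is feasible.

LEMMA 3.2. *For every feasible $Y$ there is a feasible $Y'$ such that*

$$\|YR(z)x\|\le\frac{\kappa_0}{f(z)}\|Y'x\|\qquad\text{for all }x\in\mathbb C^n,\ z\in\Omega_\delta.$$

*Proof.* All integrals in this proof are with respect to area. Let $\chi_\rho$ be the indicator function of $D(0,\rho)$ divided by $\pi\rho^2$, and define

$$k=\chi_{\delta/2}*\frac1z,\qquad k_+=\chi_{\delta/2}*\frac1{|z|}.$$

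A direct calculation gives $k(z)=\bar z/\max(|z|,\delta/2)^2$. We also have $k_+\le4/\delta$ everywhere and $k_+(z)\le2/|z|$ for $|z|\ge\delta$, so $k_+(z)\le4/\max(|z|,\delta/2)$. The integral of $\max(|z|,\delta/2)^{-2}$ over $D(0,2r)$ equals $L^2$. Hence

$$\|k(\cdot-w)\|_{L^2(D)}\le L,\qquad\|k_+(\cdot-w)\|_{L^2(D)}\le4L\qquad(w\in D).\tag{3.2}$$

Let $B$ have $m$ columns and set $\Phi(w)=YR(w)B$. For a bounded measurable function $\mu:\mathbb C\to\mathbb C^m$ with compact support in $\Omega$, define

$$x_\mu=\int R(w)B\mu(w)\,dw,\qquad q(\mu)=\|\mu\|_{L^2}^2+L^{-2}\|k*(\Phi\mu)\|_{L^2(D)}^2.$$

Consider first $\mu=\chi_{f(w)/2}(\cdot-w)\,u$ with $w\in\Omega$ and $\|u\|=1$. On its support $f\ge f(w)/2$, and the mean value property gives $x_\mu=R(w)Bu$. By controllability, these vectors span $\mathbb C^n$, so $\mu\mapsto x_\mu$ is onto. Since $\|\Phi\mu\|_{L^1}\le2/f(w)$, Minkowski's inequality and (3.2) give

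$$q(\mu)\le\frac{4/\pi+4}{f(w)^2}\le\frac9{f(w)^2}.\tag{3.3}$$

The quotient of an inner product norm by a subspace is induced by a positive semidefinite Hermitian form. There is therefore a matrix $Y'$ with

$$\|Y'x\|^2=\tfrac19\inf\{q(\mu):x_\mu=x\}.$$

By (3.3), $Y'$ is feasible.

Now fix $z\in\Omega_\delta$ and set $\rho=\max(\delta,f(z)/2)$. Then $f\ge f(z)/2$ on $D(z,\rho)$, and in particular this disc lies in $\Omega\subset D$. For $\zeta\in D(z,\rho)$ and arbitrary $\mu$, identity (2.1) yields

$$YR(\zeta)x_\mu=\int\frac{\Phi(w)\mu(w)}{\zeta-w}\,dw-\Phi(\zeta)\int\frac{\mu(w)}{\zeta-w}\,dw.\tag{3.4}$$

Average (3.4) against $(\chi_{\rho/2}*\chi_{\delta/2})(\zeta-z)$, which is a probability density that is radial about $z$ and supported in $D(z,\rho)$. The left side is holomorphic in $\zeta$, so its average is $YR(z)x_\mu$.

The average of the first term on the right is $(\chi_{\rho/2}*k*(\Phi\mu))(z)$. By the Cauchy–Schwarz inequality, its norm is at most

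$$\frac{2}{\sqrt\pi\rho}\|k*(\Phi\mu)\|_{L^2(D)}\le\frac{3L}{f(z)}\sqrt{q(\mu)}.$$

For the second term we use $\|\Phi(\zeta)\|\le2/f(z)$ and (3.2). The norm of its average is at most

$$\frac2{f(z)}\int(\chi_{\rho/2}*k_+)(z-w)\,\|\mu(w)\|\,dw\le\frac{8L}{f(z)}\sqrt{q(\mu)}.$$

Adding the two bounds and taking the infimum over all $\mu$ with $x_\mu=x$ proves the lemma. □

**3.2. Summation.** The matrix $Y'$ in Lemma 3.2 does not depend on $z$. This is what allows one inner product to serve all points at once.

*Proof of Theorem 3.1.* Set $Y_0=C$ and $Y_{j+1}=Y_j'$. All $Y_j$ are feasible, and hence uniformly bounded, because the vectors $R(w)Bu$ span $\mathbb C^n$. We can therefore define

$$T=\Big(\sum_{j\ge0}\theta^{2j}Y_j^*Y_j\Big)^{1/2}.$$

Clearly $\|Cx\|\le\|Tx\|$, and feasibility gives $\|TR(z)B\|\le(1-\theta^2)^{-1/2}/f(z)$ on $\Omega$. For $z\in\Omega_\delta$, Lemma 3.2 gives

$$\|TR(z)x\|^2\le\frac{\kappa_0^2}{f(z)^2}\sum_{j\ge0}\theta^{2j}\|Y_{j+1}x\|^2\le\frac{\kappa_0^2}{\theta^2f(z)^2}\|Tx\|^2.$$

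In particular, $\ker T$ is invariant under $R(z)$ and thus under $A$. It is contained in $\ker C$, so it is trivial by observability. The three bounds are now those of the theorem. □

**4. Matrices with prescribed pseudospectra.** We first approximate an admissible function by means of a transfer function and then change coordinates.

**4.1. The characterization.** At the poles of $G$, we set $1/\|G\|=0$.

LEMMA 4.1. *Let $f$ be admissible and $0<\eta\le1/4$. Then there is a strictly proper rational matrix function $G$, with all poles in $\{f\le\eta\}$, such that*

$$\big|\,1/\|G(z)\|-f(z)\,\big|\le\eta\qquad\text{for }|z|\le9.$$

*Proof.* The set $E=\{z:|z|\le9,\ f(z)\ge\eta\}$ is compact. Hence there are finitely many functions $h_j$, holomorphic on $\{f>0\}$ and bounded there by $1/f$, with $\max_j|h_j|>1/(f+\eta)$ on $E$.

Choose a cycle $\Gamma$ in $\{0<f<\eta\}$ with winding number one on $\{f=0\}$ and zero on $\{f\ge\eta\}$. Since $h_j$ vanishes at infinity,

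$$h_j(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{h_j(\zeta)}{z-\zeta}\,d\zeta\qquad(z\in E).$$

Sufficiently fine Riemann sums give strictly proper rational functions $r_j$, with poles on $\Gamma$, such that

$$1/(f+\eta)\le\max_j|r_j|\le1/(f-\eta/2)\quad\text{on }E.$$

Let $G$ be the diagonal matrix whose entries are the $r_j$ and the functions $1/(z-\lambda)$, where $\lambda$ runs through a finite $\eta$-net of $\{f\le\eta\}$. Since $|z-\lambda|\ge f(z)-\eta$, the claim holds on $E$. On $\{f\le\eta\}$, both $f$ and $1/\|G\|$ lie in $[0,\eta]$. □

THEOREM 4.2. *There is an absolute constant $c_0$ with the following property. Let $f$ be admissible, $0<\delta\le1/2$, and $\kappa=c_0\sqrt{\log(1/\delta)}$.*

(a) *There is a matrix $A$ such that*

$$\frac{f(z)-\delta}{\kappa}\le\sigma_{\min}(A-zI)\le2\,(f(z)+\delta)\qquad\text{for all }z\in\mathbb C.$$

*In particular, $S_{\varepsilon/4}\subset\Lambda_\varepsilon(A)\subset S_{2\kappa\varepsilon}$ for all $\varepsilon\ge4\delta$.*

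(b) *For every $K>0$ there is a matrix $A$ such that*

$$\frac{f(z)-\delta}{K+\kappa}\le\sigma_{\min}(A-zI)\le\frac{f(z)+\delta}{K}\qquad\text{for }|z|\le3.$$

*Proof.* Set $\eta=\delta/4$ and take a minimal realization of the function $G$ from Lemma 4.1. Its eigenvalues lie in $\{f\le\eta\}\subset D(0,5/4)$. Assumption 1 holds with $r=9$ for

$$f_1(z)=\max\{0,\ \min(f(z)-\eta,\ 9-|z|)\}.$$

Apply Theorem 3.1 to $f_1$, with $\eta$ in place of $\delta$, and choose $c_0$ so that $\kappa\ge4\kappa_0$. If $|z|\le4$ and $f(z)>\delta$, then $f_1(z)=f(z)-\eta>2\eta$. Both bounds in (3.1) therefore apply at such points. Where $f(z)\le\delta$, the lower bounds in (a) and (b) are trivial.

For (a), take $\theta=1/2$ and $A=\tilde A$. On $|z|=4$ we have $f_1\ge11/4$. The function $z\tilde R(z)$ is holomorphic for $|z|\ge4$ and tends to $I$ at infinity. The maximum principle gives

$$\|\tilde B\|\le\frac2{\sqrt3}\cdot\frac{16}{11}<1.7,\qquad\|z\tilde R(z)\|\le3\kappa_0\quad(|z|\ge4).\tag{4.1}$$

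The lower bound follows from (3.1) for $|z|\le4$. For $|z|\ge4$, it follows from (4.1) and $f(z)\le5|z|/4$. The upper bound for $|z|\le4$ follows from Lemma 4.1 and $\|G\|\le\|\tilde C\|\|\tilde R\|\|\tilde B\|\le2\|\tilde R\|$. For $|z|\ge4$, the distance to an eigenvalue gives $\sigma_{\min}(A-zI)\le|z|+5/4\le2f(z)$.

For (b), take $\theta^2=\kappa_0/(K+\kappa_0)$ and, for large real $t$,

$$A=\begin{bmatrix}\tilde A&tK\tilde B\\0&tI\end{bmatrix},\qquad(zI-A)^{-1}=\begin{bmatrix}\tilde R(z)&\frac{t}{z-t}K\tilde R(z)\tilde B\\0&\frac1{z-t}I\end{bmatrix}.$$

As $t\to\infty$, the two scalar fractions tend to $-1$ and $0$, uniformly for $|z|\le3$. The norm of the limiting matrix is at least

$$K\|\tilde R\tilde B\|\ge K\|G\|\ge K/(f+\eta).$$

Where $f>\delta$, it is at most

$$\frac1{f-\eta}\Big(\frac{\kappa_0^2}{\theta^2}+\frac{K^2}{1-\theta^2}\Big)^{1/2}=\frac{K+\kappa_0}{f-\eta}.$$

Since $\eta<\delta$ and $f\le4$ on this disc, every sufficiently large $t$ gives (b). □

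By part (b), a prescribed contour plot can be reproduced with relative error $\kappa/K$ in the levels, apart from the error $\delta$, once all its labels are divided by $K$. The required $K$ does not depend on the complexity of the plot. The matrices in Theorem 4.2 need not have norm at most one.

**4.2. Consequences.** For an entire function $p$ and an admissible $f$, define

$$N_f(p)=\sup\Big\{\Big|\frac1{2\pi\mathrm i}\oint_{|z|=2}p(z)h(z)\,dz\Big|:\ h\text{ holomorphic and }|h|\le1/f\text{ on }\{f>0\}\Big\}.$$

Every Banach space operator $S$ whose resolvent is bounded by $1/f$ on $\{f>0\}$ satisfies $\|p(S)\|\le N_f(p)$. This bound is at least as good as those obtained by deforming the contour and estimating the integrand. The next result shows that it cannot be improved by more than a factor two in the 2-norm, if the pseudospectra are known only to the accuracy of Theorem 4.2(a).

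COROLLARY 4.3. *Given finitely many entire functions $p_i$, the matrix in Theorem 4.2(a) can be chosen so that $\|p_i(A)\|\ge N_f(p_i)/2$ for all $i$.*

*Proof.* In Lemma 4.1, include among the $h_j$ a near maximizer for each $N_f(p_i)$. The circle $|z|=2$ lies in $E$. For sufficiently fine Riemann sums, the matrix $\tilde Cp_i(\tilde A)\tilde B=\frac1{2\pi\mathrm i}\oint p_iG\,dz$ thus has an entry of modulus at least $0.9N_f(p_i)$. Now use $\|\tilde C\|\le1$ and (4.1). □

When the prescribed sets are already spectral value sets, the dimension need not grow.

COROLLARY 4.4. *Let $(A,B,C)$ be minimal, let $f=1/\|G\|$ be admissible, and let $\delta,\kappa$ be as in Theorem 4.2. Then $A$ is similar to a matrix $\tilde A$ with*

$$(f(z)-\delta)/\kappa\le\sigma_{\min}(\tilde A-zI)\le2f(z)\qquad\text{for all }z\in\mathbb C.$$

*Proof.* Use the given $G$ in the proof of Theorem 4.2(a). □

**5. Optimality.** Let $d(z)$ be the distance from $z$ to the $N$th roots of unity, and define

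$$f_N(z)=\min\{d(z),\ 3|z^N-1|/N\}.$$

Outside the unit disc, this function describes the pseudospectra of a unitary matrix. At the origin, it demands a resolvent of norm $N/3$.

LEMMA 5.1. *For $N\ge8$, the function $f_N$ is admissible, $f_N(0)=3/N$, and $f_N\ge\min(d,2/N)$.*

*Proof.* By symmetry, let $z=\rho e^{\mathrm i\varphi}$ with $|\varphi|\le\pi/N$, so that $d(z)=|z-1|$. Pairing the indices $j$ and $N-1-j$ gives

$$\Big|\sum_{j=0}^{N-1}z^j\Big|\ge\sum_{j=0}^{N-1}\rho^j\cos\big((j-\tfrac{N-1}2)\varphi\big)\ge\rho^{(N-1)/2}\,\frac{\sin(N\varphi/2)}{\sin(\varphi/2)}\ge\frac{2N}\pi\rho^{(N-1)/2}.$$

Hence $f_N(z)<d(z)$ implies $|z|^{N-1}\le\pi^2/36<1/3$. At such points, $f_N\ge2/N$ and $|\nabla f_N|=3|z|^{N-1}<1$. Elsewhere $f_N=d$. Thus $f_N$ satisfies the normalization and is locally Lipschitz with $|\nabla f_N|\le1$ almost everywhere. It is therefore 1-Lipschitz. Finally, $1/f_N$ is the largest of the moduli of $N/(3(z^N-1))$ and of the functions $1/(z-\lambda)$ with $\lambda^N=1$. □

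THEOREM 5.2. *There is an absolute constant $c>0$ such that for every $0<\delta\le1/64$ some admissible $f$ has the following property. If a matrix $A$ and numbers $K_1>0$, $K_2\ge1$ satisfy*

$$\frac{f(z)-\delta}{K_2}\le\sigma_{\min}(A-zI)\le\frac{f(z)+\delta}{K_1}\qquad\text{for }|z|\le3,$$

*then*

$$K_2/K_1\ge c\,\delta^{-c/K_2^2}.\tag{5.1}$$

*Proof.* Let $N$ be the largest power of two with $N^2\delta\le1$. Then $N\ge8$ and $N\ge\delta^{-1/3}$. Take $f=f_N$ and write $K=K_2$.

By Lemma 5.1, the eigenvalues of $A$ in $D(0,3)$ lie within $\delta$ of the $N$th roots of unity. Let $P$ be their spectral projector and set $Z=AP$. On $|\zeta|=3$ we have $\|R(\zeta)\|\le2K/3$. The formulas

$$P=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}R(\zeta)\,d\zeta,\qquad R(z)(I-P)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\frac{R(\zeta)}{\zeta-z}\,d\zeta$$

give $\|P\|\le2K$ and $\|R(z)(I-P)\|\le2K$ for $|z|\le2$.

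We first show that $Z^{N-1}$ is large. Let $\Gamma$ consist of the $N$ circles of radius $2\delta$ around the roots of unity. On $\Gamma$ we have $\|R(z)\|\le K/\delta$ and $|z^{-1}-z^{N-1}|\le3N\delta$. Cauchy's formula yields $\|A^{-1}P-Z^{N-1}\|\le6KN^2\delta\le6K$. Since $f(0)+\delta\le4/N$,

$$K_1N/4\le\|A^{-1}\|\le\|Z^{N-1}\|+8K.\tag{5.2}$$

Next, we bound $Z^{N-1}$ from above. Let $2\le m\le N$ and $s=1+1/m$. The spectral radius of $Z$ is less than $s$, and $f-\delta\ge1/(2m)$ on $|z|=s$. On this circle,

$$\|(zI-Z)^{-1}\|=\|R(z)-R(z)(I-P)+z^{-1}(I-P)\|\le7Km.$$

By Parseval's identity, convolution with $(s^{-j-1}Z^j)_{j\ge0}$ has norm at most $7Km$ on $\ell^2(\mathbb Z;\mathbb C^n)$.

Fix $v$ with $Z^{N-1}v\ne0$ and set $\omega_j=\|Z^jv\|^2$ for $0\le j<N$. Consider $m=2\ell$ consecutive indices in this range, with left half $J_-$ and right half $J_+$. Apply the convolution to the sequence that equals $s^{-j}Z^jv/\omega_j$ on $J_-$ and vanishes elsewhere. Its output at $i\in J_+$ is $s^{-i-1}Z^iv\sum_{j\in J_-}\omega_j^{-1}$. Comparing norms and using $s^m\le e$, we obtain

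$$\sum_{j\in J_-}\omega_j^{-1}\sum_{i\in J_+}\omega_i\le Q\ell^2,\qquad Q=(14eK)^2.$$

Lemma A.1, applied on $[0,N]$ to the step function with values $\omega_j$, gives $\omega_{N-1}/\omega_0\le QN^{2-2/Q}$. Hence $\|Z^{N-1}\|\le14eKN^{1-1/Q}$. Together with (5.2), this shows $K/K_1\ge N^{1/Q}/188$, which implies (5.1). □

Taking $K_1=\kappa$ and $K_2=2\kappa$ in (5.1) shows that Theorem 4.2(b) requires $\kappa\gtrsim\sqrt{\log(1/\delta)}$. Its order is thus optimal. Taking $K_1=1/2$ and $K_2=\kappa$ shows that Theorem 4.2(a) requires

$$\kappa\gtrsim\sqrt{\log(1/\delta)/\log\log(1/\delta)}.$$

**6. Extension to the pseudospectral abscissa and the stability radius.** To the right of the spectrum, $x\mapsto\beta(A-xI)$ is the inverse function of $\varepsilon\mapsto\alpha_\varepsilon(A)$. Prescribing one of these curves therefore prescribes the other.

DEFINITION 6.1. *A function $a:(0,\infty)\to\mathbb R$ is called an* admissible curve *if $a(\varepsilon)-\varepsilon$ is nondecreasing with values in $[-1,1]$, and $a$ is a convex function of $\log\varepsilon$.*

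If $\|A\|\le1$, then $\alpha_\varepsilon(A)$ is an admissible curve. Monotonicity follows from $\Lambda_\varepsilon(A)+D(0,t)\subset\Lambda_{\varepsilon+t}(A)$. Convexity follows from the three lines theorem, by which $\log\beta(A-xI)$ is concave in $x$.

**6.1. Construction.** We build every admissible curve from scaled copies of a model curve $b$, whose inverse we denote by $g$:

$$b(\varepsilon)=\begin{cases}\log\varepsilon,&\varepsilon\le1,\\\varepsilon-1,&\varepsilon\ge1,\end{cases}\qquad g(x)=\begin{cases}e^x,&x\le0,\\1+x,&x\ge0.\end{cases}$$

LEMMA 6.2. *For $X\ge2$ there are a matrix $A_X$ of order $\lceil X^2\rceil$ and a number $1\le\kappa_X\lesssim\sqrt{\log X}$ such that*

$$\alpha_{3\varepsilon}(A_X)\ge b(\varepsilon)\quad(e^{-X}\le\varepsilon\le1),\qquad\alpha_\varepsilon(A_X)\le b(\kappa_X\varepsilon)\quad(\varepsilon\ge e^{-X}).$$

*Proof.* Let $M=\lceil X^2\rceil$. Set $F(\rho)=(\rho/M)^M$ for $0\le\rho\le M$ and $F(\rho)=1+\rho-M$ for $\rho\ge M$. This function is increasing, 1-Lipschitz, and at most $(\rho/M)^M$. Assumption 1 thus holds, with $r=4M$, for a minimal realization of $G(\zeta)=(M/\zeta)^M$ and

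$$f(\zeta)=\max\{0,\ \min(F(|\zeta|),\ 4M-|\zeta|)\}.$$

Note that $f(\zeta)=F(|\zeta|)$ for $|\zeta|\le2M$. The annulus $M/2\le|\zeta|\le2M$ lies in $\Omega_{1/4}$. For $|\zeta|\ge M$ this holds because $f\ge1$, and for $|\zeta|\le M$ because $(1-1/(2M))^M\ge1/2$.

Apply Theorem 3.1 with $\delta=1/4$ and $\theta=1/2$. The maximum principle on $|\zeta|\ge2M$ gives $\|\tilde B\|\le3$ and $\|\zeta\tilde R(\zeta)\|\le4\kappa_0$ there. Since $F(\rho)\le\rho$,

$$\frac{F(|\zeta|)}{4\kappa_0}\le\sigma_{\min}(\tilde A-\zeta I)\le3\,(|\zeta|/M)^M\qquad(|\zeta|\ge M/2).$$

Set $A_X=\tilde A-MI$ and $\kappa_X=4e\kappa_0$. For $-X\le x\le0$, we have $M+x\ge M/2$ and $e^{x-1}\le(1+x/M)^M\le e^x$. It follows that $\sigma_{\min}(A_X-xI)\le3e^x$ for these $x$, and that $\sigma_{\min}(A_X-zI)\ge g(\operatorname{Re}z)/\kappa_X$ whenever $\operatorname{Re}z\ge-X$. These two bounds give the two claims. □

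THEOREM 6.3. *Let $a$ be an admissible curve and $0<\delta\le1/16$. Then there are a matrix $A$ of order $O(\log^3(1/\delta))$ and a number $\kappa\lesssim\sqrt{\log\log(1/\delta)}$ such that*

$$a(\varepsilon/6)\le\alpha_\varepsilon(A)\le a(\kappa\varepsilon)\qquad\text{for }\delta\le\varepsilon\le1.$$

*Proof.* Set $X=\log(24/\delta)$ and $\kappa=\kappa_X$. For each $\varepsilon_j=2^{-j}$ in $[\delta/6,1/3]$, let $s_j$ be the right derivative of $a$ with respect to $\log\varepsilon$ at $\varepsilon_j$. Admissibility gives $\varepsilon_j\le s_j\le a(e\varepsilon_j)-a(\varepsilon_j)\le4$.

With $c_j=a(\varepsilon_j)-s_jb(\varepsilon_j/s_j)$, we have

$$c_j+s_jb(\varepsilon/s_j)\le a(\varepsilon)\qquad(\varepsilon>0).\tag{6.1}$$

Indeed, for $\varepsilon\le s_j$ the left side is a supporting line of $a$ in the variable $\log\varepsilon$. For $\varepsilon\ge s_j$ it has slope one in $\varepsilon$, while $a(\varepsilon)-\varepsilon$ is nondecreasing.

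Let $A$ be the direct sum of the matrices $c_jI+s_jA_X$. Then

$$\alpha_\varepsilon(A)=\max_j\big(c_j+s_j\alpha_{\varepsilon/s_j}(A_X)\big).$$

Lemma 6.2 and (6.1) give the upper bound. For the lower bound, choose $j$ with $\varepsilon/6<\varepsilon_j\le\varepsilon/3$. Lemma 6.2 yields $\alpha_\varepsilon(A)\ge\alpha_{3\varepsilon_j}(A)\ge a(\varepsilon_j)\ge a(\varepsilon/6)$. There are $O(X)$ blocks, each of order $\lceil X^2\rceil$. □

**6.2. Optimality.** Even the model curve cannot be realized up to a constant factor.

THEOREM 6.4. *For every sufficiently small $\delta>0$ there is an admissible curve $a$ with the following property. If a matrix $A$ and a number $K\ge1$ satisfy $a(\varepsilon/K)\le\alpha_\varepsilon(A)\le a(K\varepsilon)$ for $\delta\le\varepsilon\le1$, then*

$$K\gtrsim\sqrt{\log\log(1/\delta)/\log\log\log(1/\delta)}.$$

*Proof.* Let $X$ be the power of two with $e^{-6X}<\delta\le e^{-3X}$. We may assume that $X$ is large and $K\le X$. Put $s=1/(4X)$ and

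$$a(\varepsilon)=\max\{s\,b(\varepsilon/s),\ \varepsilon-1\}.$$

This curve is admissible and equals $s\,b(\varepsilon/s)$ for $\varepsilon\ge se^{-2X}$.

Use the upper bound at the levels $sg(x)/K$, $|x|\le2X$, and the lower bound at the level $sKe^{-X}$. All these levels lie in $[\delta,1]$. After replacing $A$ by $A/s$, we find that its eigenvalues have real parts below $-2X$ and that

$$\|R(x+\mathrm iy)\|\le K/g(x)\qquad(|x|\le2X,\ y\in\mathbb R).\tag{6.2}$$

Moreover, $\|R(z)\|\ge e^X/K$ for some $z$ with $\operatorname{Re}z\ge-X$. By the maximum principle and an imaginary shift of $A$, we may take $z=-X$.

Choose a unit vector $u$ with $\|R(-X)u\|\ge e^X/K$. Set $v=XR(2X)u$ and $\omega(t)=\|e^{tA}v\|^2$. By (2.1),

$$R(z)v=\frac{X}{2X-z}\big(R(z)-R(2X)\big)u.$$

At $z=-X$ this gives

$$\frac{e^X}{4K}\le\|R(-X)v\|\le\int_0^\infty e^{Xt}\sqrt{\omega(t)}\,dt.\tag{6.3}$$

Combined with (6.2) and Plancherel's theorem, the same identity gives

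$$\int_0^\infty e^{-2xt}\omega(t)\,dt\le\frac{2K^2X}{g(x)^2}\qquad(-2X\le x\le X).\tag{6.4}$$

Let $t_1=1+\log(16K^2)/X\le2$. By the Cauchy–Schwarz inequality and (6.4) with $x=0$, the part of the integral in (6.3) over $[0,1/2]$ is at most $Ke^{X/2}\le e^X/(16K)$. Using $x=-2X$ instead, the part over $[t_1,\infty)$ is at most $Ke^{2X-Xt_1}=e^X/(16K)$. The part over $[1/2,t_1]$ is therefore at least $e^X/(8K)$.

We now bound this part from above. Let $J_-$ and $J_+$ be the halves of an interval in $[0,\infty)$ of length $2\ell$, where $1/(2X)\le\ell\le1$. By (6.2), convolution with $e^{-\tau/\ell}e^{\tau A}$, $\tau\ge0$, has norm at most $K\ell$ on $L^2$. As in the proof of Theorem 5.2, testing it on $e^{-\tau/\ell}e^{\tau A}v/\omega(\tau)$, restricted to $J_-$, gives

$$\int_{J_-}\omega^{-1}\int_{J_+}\omega\le Q\ell^2,\qquad Q=e^4K^2.$$

Let $1/2\le t\le2$. From (6.4) with $x=X$, we obtain $\int_0^{t/X}\omega\lesssim K^2/X$ and hence $\int_0^{t/X}\omega^{-1}\gtrsim1/(K^2X)$. Lemma A.1 with $N=X$, followed by the Cauchy–Schwarz inequality, yields

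$$\int_{t-t/X}^t\omega\lesssim K^4X^{1-2/Q},\qquad\int_{t-1/(2X)}^t\sqrt\omega\lesssim K^2X^{-1/Q}.$$

Multiply the second bound by $e^{Xt}$ and sum over the points $t=t_1-j/(2X)\ge1/2$, $j\ge0$. The sum is geometric, so

$$\frac{e^X}{8K}\lesssim e^{Xt_1}K^2X^{-1/Q}=16e^XK^4X^{-1/Q}.$$

Thus $X^{1/(e^4K^2)}\lesssim K^5$, which implies $K^2\gtrsim\log X/\log\log X$. □

**7. Conclusions.** Up to a slowly growing factor in the level, the classical necessary conditions describe all normalized pseudospectra and all normalized pseudospectral abscissa curves. In neither case can the factor be replaced by a constant. Its order is determined exactly in Theorem 4.2(b). In Theorems 4.2(a) and 6.3, a gap of the square root of one further iterated logarithm remains. These are existence results: the constants have not been optimized, and we give no efficient way of computing the coordinates of Theorem 3.1. Such a procedure, combined with Corollary 4.4, would make the subspace methods of [12] available for estimating $H_\infty$ norms.

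**Appendix A. An inequality for weights.** The lower bounds use a self-improvement property familiar from Muckenhoupt weights. Its application to orbits refines the arguments by which Bonilla and Müller [4] and Cohen, Cuny, Eisner, and Lin [6] bounded the powers of Kreiss bounded Hilbert space operators by $O(N/\sqrt{\log N})$. To our knowledge, a power saving for such operators has also been announced by L. Arnold. We claim no novelty for this ingredient and include a proof because the dependence on $Q$ matters here.

LEMMA A.1. *Let $N=2^k\ge2$ and $Q\ge1$. Let $\omega>0$ and $\omega^{-1}$ be integrable on $[0,t]$. Suppose that*

$$\int_{J_-}\omega^{-1}\int_{J_+}\omega\le Q\ell^2$$

*whenever $J_-$ and $J_+$ are the left and right halves of a dyadic subinterval of $[0,t]$ of length $2\ell\ge2t/N$. Then*

$$\int_0^{t/N}\omega^{-1}\int_{t-t/N}^t\omega\le Qt^2N^{-2/Q}.$$

*Proof.* Set $U(\ell)=\int_0^\ell\omega^{-1}$ and $V(\ell)=\int_{t-\ell}^t\omega$. The hypothesis on $[0,2\ell]$ and the Cauchy–Schwarz inequality give

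$$U(\ell)\le Q\ell^2\Big/\int_\ell^{2\ell}\omega\ \le\ Q\int_\ell^{2\ell}\omega^{-1}.$$

Hence $U(2\ell)\ge(1+1/Q)U(\ell)$. In the same way, the interval $[t-2\ell,t]$ gives $V(2\ell)\ge(1+1/Q)V(\ell)$. Apply each inequality $k-1$ times and then use the hypothesis on $[0,t]$:

$$U(t/N)\,V(t/N)\le(1+1/Q)^{-2(k-1)}\,\frac{Qt^2}4\le Qt^2(1+1/Q)^{-2k}.$$

The claim follows from $1+1/Q\ge2^{1/Q}$. □
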